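\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\dx}{\,\mathsf{d}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Short Proof of the Fluid Limit for Age of Information under Threshold Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Jiang's fluid limit theorem for Age of Information (AoI) under threshold scheduling. The setting is the original one. There are finitely many classes of agents, each with its own success probability, rescaled threshold and positive share of the population, and the initial AoI occupancy measure converges to a density. We show that the occupancy measure converges in probability, uniformly on bounded time intervals, to the unique solution of a transport equation understood along characteristics. The proof counts time stamps instead of following ages. This reduces the problem to one delay equation per class, for which uniqueness follows from the triangle inequality. The AoI distribution is then recovered from a scalar linear differential equation. The argument also covers times at which the limiting fraction of agents above their thresholds is zero. There the original equation reads $0/0$, and we complete it by clearing the denominator and imposing the capacity constraint of the channel.
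\end{abstract}

\section{Introduction}
\label{sec_intro}
Age of Information (AoI) \cite{kaul12} measures how old the freshest status held by a receiver is. When many agents share an unreliable channel, the scheduler decides whose status is refreshed, and so it shapes the whole AoI distribution \cite{kadota18}. A particularly simple scheduler picks uniformly among the agents whose AoI has passed a threshold. This paper is about its behavior as the number of agents grows.

Jiang \cite[Theorem 1]{jiang20} showed that the rescaled AoI occupancy measure under this scheduler has a fluid limit, described by a Partial Differential Equation (PDE). His proof, the only one we know of, builds on mean-field work such as \cite{gossip09}. It computes the generators of the empirical characteristic function and of its square, and establishes tightness of the measure-valued process. It then removes the noise by It\^o's formula and the Doob--Meyer decomposition, and appeals to the Cauchy--Lipschitz theorem for uniqueness.

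The closest other results concern processor sharing, since the agents above their thresholds form a processor-sharing queue. Gromoll, Robert and Zwart \cite{grz08} obtained the fluid limit of an overloaded queue with impatient jobs, with a separate uniqueness analysis for an empty initial state. Ben Tahar and Jean-Marie \cite{btjm12} treated several classes with feedback. Loeser \cite{loeser26} recently treated several classes with reneging, under overload and from a nonzero state. Those queues have exogenous renewal input. Ours is fed by its own delayed output, and it can empty and refill.

A proof has to deal with two problems. \textbf{P1}: The state is a measure, and the scheduling rate is discontinuous in the age. \textbf{P2}: The PDE divides by the fraction $\beta$ of agents above their thresholds. This fraction can vanish, so the equation is not Lipschitz and may even be undefined. Our contributions are as follows.
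\begin{itemize}
\item We avoid \textbf{P1} by counting time stamps. Only finitely many real functions need to be compact, and the only martingale estimate is Doob's inequality.
\item We avoid \textbf{P2} by never dividing by $\beta$ in the dynamics. Uniqueness then rests on the single inequality \eqref{key}, which needs no lower bound on $\beta$.
\item We obtain \cite[Theorem 1]{jiang20} under its original hypotheses, with the distribution functions converging uniformly in age and on bounded time intervals. Where $\beta=0$, we supply the missing meaning of the PDE.
\end{itemize}

The ingredients have well-known precedents. Expressing an age distribution through its boundary flux is classical \cite{webb85}; see \cite{kr11} for queues. Integrals of $1/\beta$, possibly infinite, appear in \cite{grz08}. Pathwise compactness of cumulative service is the standard fluid method \cite{dai95}, and the method of steps is standard for delay equations \cite{bc63}. Inequality \eqref{key} is an instance of the $\ell^1$ contraction principle for monotone conservative systems \cite{ct80,cls15}, which we check directly for our discontinuous field. No result of these papers, or of \cite{jiang20}, is used in the proof.

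Section \ref{sec_exp} shows the idea on one class. Section \ref{sec_model} gives the model and rewrites it in terms of time stamps. Section \ref{sec_mf} states and proves the theorem, and Section \ref{sec_cl} concludes.

\section{Illustrating Example of Time Stamps}
\label{sec_exp}
Take one class, with success probability $p$ and threshold $H>0$, and argue informally with infinitely many agents. Call the time of an agent's latest update its \emph{stamp}, and let $B(t)$ be the mass of stamps issued up to time $t$. Nobody updates twice within $H$ time units, so the mass of agents above the threshold is
\[
\beta(t)=1-B(t)+B(t-H).
\]
While $\beta>0$ the channel is busy and $B'=p$. Thus $B$ obeys an equation of its own. Once $B$ is known, so is the AoI distribution: a stamp issued at time $s$ is safe until $s+H$, and is afterwards replaced at rate $p/\beta$.

Now let the initial AoI be uniform on $[0,H]$, with $pH\ge1$. Agents reach the threshold at rate $1/H\le p$, so the channel serves them as fast as they come. Then $\beta$ stays at zero and $B'=1/H$. The replacement rate is infinite, which just says that each stamp is replaced as soon as it may be.

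With several classes, the channel is divided in proportion to their masses above the thresholds. These proportions are discontinuous at $\beta=0$, and the main task is to show that this causes no ambiguity.

\section{Modeling Language for AoI}
\label{sec_model}
\subsection{Rescaled Multi-Class Model}
We use the time-rescaled model of \cite{jiang20} and omit the hats that mark rescaled quantities there.

\begin{defi}
\label{def_model}
There are $N$ agents, of which $N_c$ belong to class $c\in\{1,\dots,C\}$. Class $c$ has a success probability $p_c\in(0,1]$ and a threshold $H_c\in[0,\infty)$, neither depending on $N$.
\begin{enumerate}
\item The AoI $h_{c,i}(t)$ of agent $i$ of class $c$ grows at unit speed. The agent is \emph{eligible} when $h_{c,i}(t)\ge H_c$.
\item Scheduling events form a Poisson process of rate $N$, independent of the initial AoIs. At each event, one eligible agent is drawn uniformly, if there is any.
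\item A drawn agent of class $c$ succeeds with probability $p_c$, and its AoI then drops to zero.
\end{enumerate}
\end{defi}

Requiring $h_{c,i}(t)>H_c$ instead gives almost surely the same process, because the time to the next event has a density. The occupancy measure of class $c$ and its distribution function are
\[
X^N_{c,t}=\frac1N\sum_{i=1}^{N_c}\delta_{h_{c,i}(t)},\qquad
F^N_c(t,h)=X^N_{c,t}([0,h)).
\]

\subsection{Transformation to Time Stamps}
The stamp of an agent at time $t$ is $t-h_{c,i}(t)$. Initial stamps are nonpositive, and a success at time $t$ replaces the agent's stamp by $t$. We count stamps with multiplicity.

\begin{defi}
For $s\in\mathbb R$, let $NB^N_c(s)$ be the number of class-$c$ stamps, over the whole history, that are at most $s$. For $s\in\mathbb R\cup\{\infty\}$, let $ND^N_{c,s}(t)$ be the number of class-$c$ stamps at most $s$ that have been replaced by time $t$.
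\end{defi}

A stamp $y$ cannot be replaced before time $y+H_c$. Hence the fraction of all agents that are in class $c$, are eligible, and hold a stamp at most $s$ is
\begin{equation}
\label{Y}
Y^N_{c,s}(t)=B^N_c\big(s\wedge(t-H_c)\big)-D^N_{c,s}(t).
\end{equation}
Every replacement issues one stamp, so for $t\ge0$
\begin{equation}
\label{BD}
B^N_c(t)=N_c/N+D^N_{c,\infty}(t).
\end{equation}
The eligible fraction $q^N_c=Y^N_{c,\infty}$ of class $c$ is therefore
\begin{equation}
\label{qN}
q^N_c(t)=N_c/N-B^N_c(t)+B^N_c(t-H_c).
\end{equation}
Put $\beta^N=\sum_cq^N_c$ and $v^N_{c,s}=Y^N_{c,s}/\beta^N$, with $v^N_{c,s}=0$ when $\beta^N=0$. At all times,
\begin{equation}
\label{v}
\beta^Nv^N_{c,s}=Y^N_{c,s},\quad 0\le v^N_{c,s}\le1,\quad \sum_cv^N_{c,\infty}\le1 .
\end{equation}
The counting process $ND^N_{c,s}$ has intensity $Np_cv^N_{c,s}(t-)\le N$. Thus
\begin{equation}
\label{mart}
D^N_{c,s}(t)=p_c\int_0^tv^N_{c,s}(r)\dx r+M^N_{c,s}(t),
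\end{equation}
where $M^N_{c,s}$ is a martingale with $\mathbb E[M^N_{c,s}(T)^2]\le T/N$. Doob's $L^2$ inequality gives
\begin{equation}
\label{doob}
\mathbb E\Big[\sup_{t\le T}M^N_{c,s}(t)^2\Big]\le 4T/N .
\end{equation}

\section{Deterministic Fluid Limit of AoI}
\label{sec_mf}
\subsection{Fluid Equation}
Let $f_{c,0}$ be initial densities with masses $\eta_c>0$ that sum to one. For densities $f_c(t,\cdot)$, write $F_c(t,h)=\int_0^hf_c(t,x)\dx x$ and
\begin{equation}
\label{qf}
q_c(t)=\eta_c-F_c(t,H_c),\qquad \beta(t)=\sum_cq_c(t).
\end{equation}
In this notation, the PDE of \cite[Theorem 1]{jiang20} is
\begin{equation}
\label{pde}
\begin{gathered}
\frac{\partial f_c}{\partial t}+\frac{\partial f_c}{\partial h}
=-\frac{p_cf_c(t,h)}{\beta(t)}\,\mathbf 1\{h>H_c\},\\
f_c(0,h)=f_{c,0}(h),\qquad f_c(t,0)=\frac{p_cq_c(t)}{\beta(t)}.
\end{gathered}
\end{equation}
Since $f_{c,0}$ is only integrable, we read \eqref{pde} along its characteristics, as is usual for age-structured equations \cite{webb85}. Define the survival factor
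\begin{equation}
\label{S}
S_c(r,t)=\exp\Big(-p_c\int_{[0,t]\cap[r,\infty)}\frac{\mathsf d\tau}{\beta(\tau)}\Big),
\end{equation}
with $1/0=\infty$ and $e^{-\infty}=0$. Note that $S_c(r,t)=1$ for $r\ge t$.

\begin{defi}
\label{def_sol}
Let $f_c(t,\cdot)\ge0$ have mass $\eta_c$ for every $t\ge0$. Put $b_c(s)=f_{c,0}(-s)$ for $s<0$ and $b_c(s)=f_c(s,0)$ for $s\ge0$. The family $(f_c)$ is a \emph{solution} of \eqref{pde} if each $b_c$ is measurable and the following hold for all $c$.
\begin{enumerate}
\item For every $t\ge0$ and almost every (a.e.) $h\ge0$,
\begin{equation}
\label{char}
f_c(t,h)=b_c(t-h)\,S_c(t-h+H_c,t).
\end{equation}
\item For a.e.\ $t\ge0$,
\begin{equation}
\label{bdry}
\beta(t)b_c(t)=p_cq_c(t),\qquad \sum_j b_j(t)/p_j\le1 .
\end{equation}
\end{enumerate}
Two solutions are identified if, for every $t$, they agree at a.e.\ $h$.
\end{defi}

\begin{remark}
As long as $\beta>0$, Definition \ref{def_sol} is exactly \eqref{pde}. On each line $t-h=\text{const}$, the PDE is a linear Ordinary Differential Equation (ODE), and \eqref{char} is its integrated form. The equality in \eqref{bdry} is the boundary condition, and it implies the inequality. In particular, classical solutions are included. The inequality adds information only where $\beta=0$ and \eqref{pde} is undefined. It says that the channel makes attempts at rate at most one.
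\end{remark}

\subsection{Fluid Limit}
\begin{theorem}[{cf.\ \cite[Theorem 1]{jiang20}}]
\label{thm_mf}
In the model of Definition \ref{def_model}, assume that each $X^N_{c,0}$ converges weakly (in probability, if it is random) to the measure with density $f_{c,0}$ and mass $\eta_c>0$. Then \eqref{pde} has a unique solution $(f_c)$ in the sense of Definition \ref{def_sol}, and for all $c$ and $T<\infty$,
\begin{equation}
\label{conv}
\sup_{t\le T}\,\sup_{h\ge0}\big|F^N_c(t,h)-F_c(t,h)\big|\to0
\end{equation}
in probability. In particular, the process $(X^N_{c,t})_{t\ge0}$ converges in distribution, in the Skorokhod space of measure-valued paths, to the deterministic process with densities $f_c(t,\cdot)$.
\end{theorem}

\begin{IEEEproof}
We first find the limit of the stamp counts. Consider nonnegative locally integrable functions $b=(b_c)$ on $\mathbb R$ with $b_c(s)=f_{c,0}(-s)$ for $s<0$. Put $u_c=b_c/p_c$, $B_c(s)=\int_{-\infty}^sb_c(y)\dx y$, and
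\begin{equation}
\label{q}
q_c(t)=\eta_c-B_c(t)+B_c(t-H_c),\qquad\beta=\sum_cq_c .
\end{equation}
Call $b$ an \emph{update flow} if, for all $c$ and a.e.\ $t\ge0$,
\begin{equation}
\label{flow}
q_c\ge0,\qquad \beta u_c=q_c,\qquad \sum_ju_j\le1 .
\end{equation}

\begin{lemma}
\label{lem_uniq}
Any two update flows agree a.e.
\end{lemma}
\begin{IEEEproof}
Let $b$ and $\tilde b$ be update flows, and let $\delta$ be the smallest positive threshold ($\delta=1$ if there is none). Suppose that $B=\tilde B$ up to time $t_0$, as is true for $t_0=0$. It suffices to extend this equality to $[t_0,t_0+\delta]$.

On that interval, $x_c=q_c-\tilde q_c$ equals $\tilde B_c-B_c$ if $H_c>0$, and is zero if $H_c=0$. Put $\theta_c=\sgn x_c$, with $\sgn0=0$. The Lipschitz function $V=\sum_c|x_c|/p_c$ vanishes at $t_0$, and a.e.
\[
V'=-\sum_c\theta_c(u_c-\tilde u_c).
\]
If $\beta=\tilde\beta=0$, all $\theta_c$ vanish. Otherwise, by symmetry, we may assume $\beta>0$. From \eqref{flow}, $\beta(u_c-\tilde u_c)=x_c-(\beta-\tilde\beta)\tilde u_c$. Hence
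\begin{equation}
\label{key}
-\beta V'=\sum_c|x_c|-\Big(\sum_cx_c\Big)\Big(\sum_c\theta_c\tilde u_c\Big)\ge0,
\end{equation}
because $|\sum_c\theta_c\tilde u_c|\le1$. So $V'\le0$ a.e., which forces $V=0$ and $q=\tilde q$. This gives $B_c=\tilde B_c$ if $H_c>0$. If $H_c=0$, then $\beta=\tilde\beta\ge\eta_c>0$, and $u_c=\eta_c/\beta=\tilde u_c$.
\end{IEEEproof}

\begin{lemma}
\label{lem_flow}
An update flow $b$ exists. For all $c$ and $T$, both $\sup_{s\le T}|B^N_c(s)-B_c(s)|$ and $\sup_{t\le T}|\beta^N(t)-\beta(t)|$ tend to zero in probability.
\end{lemma}
\begin{IEEEproof}
For $s\le0$ we have $B^N_c(s)=X^N_{c,0}([-s,\infty))$, while $B_c(s)$ is prescribed by $f_{c,0}$. Weak convergence to a continuous distribution function is uniform, so $\sup_{s\le0}|B^N_c-B_c|\to0$ in probability. Put all the systems on one probability space. By \eqref{doob}, every subsequence has a further subsequence along which, almost surely, these initial errors tend to zero and all $M^N_{c,\infty}$ tend to zero locally uniformly. Fix such a subsequence and such an outcome.

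The functions $U^N_c(t)=\int_0^tv^N_{c,\infty}(r)\dx r$ are nondecreasing, and their sum is $1$-Lipschitz by \eqref{v}. By the Arzel\`a--Ascoli theorem, they are relatively compact for locally uniform convergence. Any limit point has the form $U_c(t)=\int_0^tu_c(r)\dx r$, with $u_c\ge0$ and $\sum_cu_c\le1$. Set $b_c=p_cu_c$ on $[0,\infty)$.

Along a sequence converging to this limit point, \eqref{BD} and \eqref{mart} give $B^N_c\to B_c$ uniformly on every $(-\infty,T]$. Then \eqref{qN} gives $q^N_c\to q_c\ge0$ and $\beta^N\to\beta$ locally uniformly. By \eqref{v},
\[
\int_0^t\beta^N(r)\dx U^N_c(r)=\int_0^tq^N_c(r)\dx r .
\]
Replacing $\beta^N$ by $\beta$ changes the left side by at most $t\sup_{[0,t]}|\beta^N-\beta|$. Moreover, $\beta$ is continuous and $\mathsf dU^N_c\to\mathsf dU_c$ weakly on $[0,t]$. In the limit, $\int_0^t\beta u_c\dx r=\int_0^tq_c\dx r$ for all $t$. Thus $b$ is an update flow.

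By Lemma \ref{lem_uniq}, this flow depends on neither the limit point, the outcome, nor the subsequence. So every subsequence has a further subsequence along which the stated errors tend to zero almost surely. This is convergence in probability.
\end{IEEEproof}

From now on $b$ is the update flow, and $S_c$ is formed from its $\beta$. To recover the AoIs, define
\begin{align*}
Z^N_c(t,s)&=B^N_c(s)-D^N_{c,s}(t),\\
Z_c(t,s)&=\int_{-\infty}^sb_c(y)\,S_c(y+H_c,t)\dx y .
\end{align*}
Here $NZ^N_c(t,s)$ counts the class-$c$ stamps at most $s$ that have not been replaced by time $t$.

\begin{lemma}
\label{lem_age}
For all $c$, $T$ and $s\le T$, $\sup_{t\le T}|Z^N_c(t,s)-Z_c(t,s)|$ tends to zero in probability.
\end{lemma}
\begin{IEEEproof}
Drop the subscripts $c$ and $s$. By Lemma \ref{lem_flow} and \eqref{doob},
\[
\varepsilon_N=\sup_{(-\infty,T]}|B^N-B|+\sup_{[0,T]}|\beta^N-\beta|+\sup_{[0,T]}|M^N|
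\]
tends to zero in probability. Put $w=D^N-M^N$, so that $w(0)=0$ and $w'=pv^N$ a.e. Put also $A(t)=B(s\wedge(t-H))$, and fix $\kappa>0$. By \eqref{v} and \eqref{Y},
\[
(\beta+\kappa)v^N=Y^N+(\beta+\kappa-\beta^N)v^N=A-w+e,
\]
where $|e|\le\varepsilon_N+\kappa$ on $[0,T]$. So $w$ solves the linear ODE $w'=p(A+e-w)/(\beta+\kappa)$. Let $S^\kappa$ be \eqref{S} with $\beta+\kappa$ in place of $\beta$. Then
\[
w(t)=\int_0^t\big(A(r)+e(r)\big)\,\partial_rS^\kappa(r,t)\dx r .
\]
The kernel $\partial_rS^\kappa(r,t)=pS^\kappa(r,t)/(\beta(r)+\kappa)$ is nonnegative and has integral at most one. Hence $e$ contributes at most $\varepsilon_N+\kappa$. Since $A(r)=\int_{-\infty}^sb(y)\mathbf 1\{y+H\le r\}\dx y$, Fubini's theorem shows that $A$ contributes
\[
\int_{-\infty}^sb(y)\big(1-S^\kappa(y+H,t)\big)\dx y .
\]
As $\kappa\downarrow0$ we have $S^\kappa\downarrow S$, so this integral tends to $B(s)-Z(t,s)$. Therefore $|w(t)-B(s)+Z(t,s)|\le\varepsilon_N$ on $[0,T]$. As $Z^N=B^N(s)-w-M^N$, we get $|Z^N-Z|\le2\varepsilon_N$.
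\end{IEEEproof}

\emph{Convergence.} Given $\epsilon>0$, choose $s_1<\dots<s_k=T$ with $B_c(s_1)\le\epsilon$ and $B_c(s_{j+1})-B_c(s_j)\le\epsilon$. Since $S_c\le1$, every $Z_c(t,\cdot)$ obeys the same bounds. Both $Z^N_c(t,\cdot)$ and $Z_c(t,\cdot)$ are nonnegative and nondecreasing, so
\[
\sup_{s\le T}|Z^N_c-Z_c|(t,s)\le\epsilon+\max_j|Z^N_c-Z_c|(t,s_j).
\]
Thus Lemma \ref{lem_age} holds uniformly in $s\le T$. Define $f_c$ by \eqref{char}. An AoI is at least $h$ exactly when the stamp is at most $t-h$. Hence
\begin{align*}
Z^N_c(t,t-h)&=X^N_{c,t}([h,\infty)),\\
Z_c(t,t-h)&=\int_h^\infty f_c(t,x)\dx x .
\end{align*}
Taking $h=0$ shows that $f_c(t,\cdot)$ has mass $\lim N_c/N=\eta_c$, and \eqref{conv} follows by subtraction. The uniform distance between distribution functions dominates the L\'evy distance, so \eqref{conv} implies the convergence of processes.

\emph{Existence and uniqueness.} Whenever \eqref{char} holds, $f_c(t,h)=b_c(t-h)$ for a.e.\ $h\le H_c$. Then $F_c(t,H_c)=B_c(t)-B_c(t-H_c)$, so \eqref{qf} and \eqref{q} define the same $q_c$ and $\beta$. For the $f$ just constructed, \eqref{flow} therefore gives \eqref{bdry}, and $f$ is a solution. Conversely, any solution has $q_c\ge0$ and satisfies \eqref{bdry}, so its $b$ is an update flow. Lemma \ref{lem_uniq} determines $b$, hence $\beta$, and \eqref{char} then determines $f$.
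\end{IEEEproof}

\begin{remark}[The case $\beta=0$ occurs]
Let all $H_c>0$, and let $f_{c,0}$ equal $\eta_c/H_c$ on $[0,H_c]$ and zero elsewhere. Put $L=\sum_c\eta_c/(p_cH_c)$. The constant family $f_c(t,\cdot)=f_{c,0}$ has $\beta\equiv0$, and it satisfies \eqref{char} and the equality in \eqref{bdry}. If $L\le1$, it is the fluid limit, and the fractions in \eqref{pde} are $0/0$ at all times. If $L>1$, it is not the limit, so the inequality in \eqref{bdry} cannot be dropped. The thresholds $H_c=p_c^{-1/2}\sum_j\eta_jp_j^{-1/2}$ proposed in \cite[Algorithm 1]{jiang20} have $L=1$.
\end{remark}

\begin{remark}[Rate of convergence]
An approximation error of $\mathcal O(1/N)$ is mentioned in \cite{jiang20}, though not in its Theorem 1. Such a bound cannot hold in general for the random quantity in \eqref{conv}. Take $C=p_1=H_1=1$, with all initial AoIs at least $1$. Then $NF^N_1(\tfrac12,1)=\min(\Pi,N)$, where $\Pi$ is Poisson with mean $N/2$. So $F^N_1(\tfrac12,1)$ fluctuates on the scale $N^{-1/2}$.
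\end{remark}

\section{Conclusions and Outlook}
\label{sec_cl}
The fluid limit of AoI under threshold scheduling follows from three short steps. The delay equation for the stamp counts has at most one solution, by an $\ell^1$ comparison. The counts converge to it, by compactness of Lipschitz functions. The AoI distribution is then obtained from a linear ODE. None of these steps requires a positive fraction of eligible agents.

Theorem \ref{thm_mf} concerns bounded time intervals. The stationary regime and the optimality of particular thresholds, also studied in \cite{jiang20}, are separate questions that we have not addressed. The delay equation \eqref{q}--\eqref{flow} may be a convenient starting point for them.

\end{document}
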